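\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Ot}{\widetilde O}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Minimax Optimal Policy Distillation\\for Lifelong Reinforcement Learning in Linear MDPs}
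\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lifelong reinforcement learning (RL) agent should be able to solve a new task without planning from scratch. We determine how far this is possible in a linear Markov decision process (MDP) whose reward is weighted by an adversarially chosen task vector in $\R^m$. If the agent's multi-task policy has $S$ bits, the minimax regret over $K$ episodes is
\[
\sqrt K+K\,S^{-\frac{m+2}{2(m-1)}},
\]
up to factors polynomial in $m$, the feature dimension $d$, the horizon $H$, the number of actions and $\log K$. The upper bound uses $O(dH\log K)$ planning calls, while the lower bound allows $K/20$. In particular, a policy of size $K^{(m-1)/(m+2)}$ is necessary and sufficient for $\sqrt K$ regret. The previous guarantee with few planning calls needed a completeness assumption, which we show admits at most $m$ distinct nonzero tasks. Our algorithm needs no such assumption. It keeps its value estimates convex in the task and uses their tangent planes as control variates for a small replay sample. We also show that, under the strong exponential time hypothesis, unlimited memory does not let a polynomial-time agent avoid deliberation.
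\end{abstract}

\section{Introduction}

An agent that lives in one environment and serves a long stream of requests can reuse two things: its experience and its computation. Reusing experience lowers regret. Reusing computation lets it respond to a new request without going through everything it has ever seen.

Amani, Yang and Cheng~\cite{AYC} turned this into a precise problem. The dynamics form an unknown linear MDP. In each of $K$ episodes, an adversary chooses an initial state and a vector $w\in\R^m$ that weights $m$ known reward functions. The agent should have small regret while rarely calling its planner. Replanning for every task gives $\Ot(\sqrt K)$ regret. Their algorithm UCBlvd obtains the same regret with $O(dH\log K)$ planning calls, by distilling its plans into one multi-task policy. It relies on a completeness assumption, under which Bellman backups are linear in the task. They ask for extensions to more general MDPs, and for an information-theoretic lower bound on planning calls or computation.

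Completeness turns out to be very restrictive. For weighted rewards, it holds only if there are at most $m$ distinct nonzero tasks (Proposition~\ref{prop:complete}). This leaves open the question that motivates the model: \emph{how much computation can be shared when every task is new?} Counting planning calls cannot settle this alone, because a ``policy'' could contain all past data and run a planner internally. The size of the policy has to be counted too.

We determine the trade-off between regret and policy size. Put
\[
\alpha=\frac{m+2}{2(m-1)}=\frac12+\frac{3}{2(m-1)} .
\]
With $S$-bit policies and any planning budget between $O(dH\log K)$ and $K/20$, the minimax regret is $\sqrt K+KS^{-\alpha}$ (Theorem~\ref{thm:minimax}). The suppressed factors are polynomial in all the dimensions, including $m$. Thus, for each fixed $m$, experience can be compressed by a power of $K$ without harming the regret rate. Size $K^{1/4}$ suffices for two objectives, and $K^{2/5}$ for three. Once $m\ge\log K$, the policy must be nearly as large as the whole history, unless the agent plans in a constant fraction of its episodes. Table~\ref{tab} compares the guarantees. Theorem~\ref{thm:seth} adds a conditional lower bound on response time that has no restriction on memory.

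\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
 & Nonzero tasks & Planning calls & Policy size\\
\midrule
Lifelong-LSVI~\cite{AYC} & arbitrary & $K$ & $\Ot(1)$\\
UCBlvd~\cite[Theorem 2]{AYC} & at most $m$ & $O(\log K)$ & $\Ot(1)$\\
Replay-LSVI (Theorem~\ref{thm:warm}) & arbitrary & $O(\log K)$ & $\Ot(K)$\\
UCBcvd (Theorem~\ref{thm:upper}) & arbitrary & $O(\log K)$ & $\Ot(K^{(m-1)/(m+2)})$\\
Lower bound (Theorem~\ref{thm:lower}) & i.i.d. & up to $K/20$ & $\widetilde\Omega(K^{(m-1)/(m+2)})$\\
\bottomrule
\end{tabular}
\caption{Resources for $\Ot(\sqrt K)$ regret. Polynomial factors in $d,m,H,|\Ac|$ are omitted.}
\label{tab}
\end{table}

Our algorithm, UCB Convex Value Distillation (UCBcvd), rests on the fact that Bellman backups preserve \emph{convexity} in the task. A planning call has two steps. The first computes value estimates that are statistically accurate and convex in $w$. The second compresses them into tangent planes at $N$ anchor tasks and a sample of $N$ past transitions. Tangent planes alone have error $N^{-2/(m-1)}$, and the sample alone has error $N^{-1/2}$. Using the sample to estimate only the gap above a tangent plane gives error $N^{-\alpha}$.

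\section{Preliminaries}

\paragraph{Notation.}
We write $\norm\cdot$ for the Euclidean norm, $\norm x_\Lambda=\sqrt{x^\top\Lambda x}$, and $[x]_B$ for the projection of a real number $x$ onto $[-B,B]$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $\Ot$ also hides logarithmic factors. Throughout, $m\ge2$, so $1/2<\alpha\le2$.

\subsection{Problem Formulation}

\paragraph{Contextual MDP.}
There is a measurable state space $\Sc$, a set $\Ac$ of $A$ actions, a horizon $H$, and unknown transition kernels $\Pb_h$. A task is a vector $w$ in the unit ball of $\R^m$. Its reward at step $h$ is $\ip{r_h(s,a)}w$, where $r_h:\Sc\times\Ac\to\R^m$ is known. We write $\Pb_h[f](s,a)$ for the expectation of $f$ at the next state. For task $w$, the value of a policy $\pi$ is $V_h^\pi(s,w)$, and the optimal values are $V_h^*(s,w)$ and $Q_h^*(s,a,w)$.

\paragraph{Interaction Protocol.}
In episode $k$, an adversary who knows the past chooses $(s_1^k,w^k)$. The agent then runs a policy $\pi^k$ for $H$ steps. The regret is
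\[
R_K=\sum_{k=1}^K\big(V_1^*(s_1^k,w^k)-V_1^{\pi^k}(s_1^k,w^k)\big).
\]

\begin{definition}
An \emph{$(S,P)$-agent} fixes in advance an interpreter, which maps each string $z\in\{0,1\}^S$ to a possibly randomized multi-task policy. The agent holds one such string at all times. After seeing $(s_1^k,w^k)$, it either runs the policy encoded by its string or makes a \emph{planning call}. In a planning call it may replace the string, and it may act arbitrarily for that episode. On every instance, the expected number of calls is at most $P$.
\end{definition}

The planner, and the rule that decides when to call it, may use the entire history and unlimited computation.

\subsection{Assumptions}

We use only the usual linear MDP conditions~\cite{Jin}.

\begin{assumption}[Linear MDP]\label{as:lin}
There are a known map $\phi:\Sc\times\Ac\to\R^d$ and unknown $\R^d$-valued measures $\mu_h$ with $\Pb_h(\cdot|s,a)=\ip{\phi(s,a)}{\mu_h(\cdot)}$.
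\end{assumption}

\begin{assumption}[Boundedness]\label{as:bd}
For all $s,a,h$ and bounded measurable $f$, we have $\norm{\phi(s,a)}\le1$, $\norm{r_h(s,a)}\le1$ and $\norm{\int f\,d\mu_h}\le\sqrt d\,\sup|f|$.
\end{assumption}

After rescaling, this contains the weighted-reward model of~\cite{AYC}, where $r_h$ is also linear in $\phi$ and our $w$ is denoted $\rho(w)$. We write $\Phi$ for the closure of the range of $\phi$.

\section{A Warm-up Algorithm: Replaying a Sample}\label{sec:warm}

We begin with Replay-LSVI, whose policy runs least-squares value iteration on $N$ stored transitions per step. It shares the template in Algorithm~\ref{alg} with our main algorithm.

\begin{algorithm}[t]
\DontPrintSemicolon
\For{episodes $k=1,\dots,K$}{
Observe $(s_1^k,w^k)$ and round $w^k$ to $u^k\in\Uc$.\;
\If{$k=1$, or $\det\Lambda_h^k>e\det\Lambda_h^{\tilde k}$ for some $h$}{
Set $\tilde k=k$. For $h=H,\dots,1$, build and store layer $h$ of the policy (Section~\ref{sec:replay} or~\ref{sec:details}).\;}
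For $h=H,\dots,1$, compute $\theta_h(u^k)$ and $\vartheta_h(u^k)$ from the stored policy.\;
For $h=1,\dots,H$, play $a_h^k\in\arg\max_aQ_h(s_h^k,a,u^k)$, with $Q_h$ as in \eqref{eq:Q}.\;}
\caption{Template for Replay-LSVI and UCBcvd}
\label{alg}
\end{algorithm}

\subsection{Algorithmic Notations}

Fix an integer $N\ge1$ and $\delta\in(0,1/3)$. For a large absolute constant $c$, let
\[
\iota=\log(2dmHKN/\delta),\qquad \beta=cH\sqrt{(d^2+m)\iota},\qquad \bar\beta=2\beta+\gamma,\qquad B_h=3H+1-h .
\]
Here $\beta$ accounts for statistical error. The parameter $\gamma$ accounts for compression error and is set in each theorem. We assume $\bar\beta\le H\sqrt K$, since otherwise our regret bounds are trivial.

\paragraph{Tasks.}
To round $w\ne0$, normalize it, round its coordinates to multiples of $1/(mK)$, and normalize again. The result is within $1/K$ of $w/\norm w$. The set $\Uc$ of possible results has $\log|\Uc|\lesssim m\iota$. The task $w=0$ is rounded to any element of $\Uc$.

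\paragraph{Regression.}
Let $\Lambda_h^k=I+\sum_{\tau<k}\phi(s_h^\tau,a_h^\tau)\phi(s_h^\tau,a_h^\tau)^\top$. When discussing step $h$ of a planning call in episode $k$, we drop $k$ and write $\phi_\tau=\phi(s_h^\tau,a_h^\tau)$ and $s_\tau=s_{h+1}^\tau$. Put
\[
\LS_h[f]=\Lambda_h^{-1}\sum_{\tau<k}\phi_\tau f(s_\tau),\qquad b_h(s,a)=\norm{\phi(s,a)}_{\Lambda_h^{-1}} .
\]

\paragraph{Value Functions.}
Layer $h$ stores a rounded copy $\Gamma_h$ of $\frac{3\bar\beta}{2H}\Lambda_h^{-1/2}$, precise enough that
\begin{equation}\label{eq:Gamma}
\bar\beta\, b_h(s,a)\le H\norm{\Gamma_h\phi(s,a)}\le2\bar\beta\, b_h(s,a).
\end{equation}
Let $t_h(s,a)=\min\{1,\norm{\Gamma_h\phi(s,a)}\}$. Given $u\in\Uc$, the policy computes a fine parameter $\theta_h(u)\in\R^d$ and a coarse parameter $\vartheta_h(u)\in\R^d$. For a fixed tolerance $\eta_h\ge0$, and omitting the arguments $(s,a)$ on the right, define
\begin{align}
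x_h(s,a,u)&=\Big[\ip\phi{\vartheta_h(u)}+\big[\ip\phi{\theta_h(u)-\vartheta_h(u)}\big]_{\eta_h}\Big]_{B_{h+1}},\label{eq:x}\\
Q_h(s,a,u)&=(1-t_h)\big(\ip{r_h}u+x_h\big)+2Ht_h,\qquad V_h(s,u)=\max_aQ_h(s,a,u),\label{eq:Q}
\end{align}
with $V_{H+1}=0$. Thus $x_h$ is the fine estimate of the next value, projected onto an interval around the coarse one. We always have $|V_h|\le B_h\le3H$. Optimism comes from mixing with the constant $2H$. The mixing weight does not depend on the task, so this operation preserves convexity, which the usual truncation at $H$ does not.

Let $\Fc_h$ be the class of functions $V_h(\cdot,u)$ obtained from any $u\in\Uc$ and any $\theta,\vartheta,\Gamma$ of Euclidean or Frobenius norm at most $4H\sqrt{dK}$. Let $\Fc_{H+1}=\{0\}$.

\begin{lemma}\label{lem:conf}
With probability at least $1-\delta$, the following event $\Ec$ holds: for all $k$, $h$ and $f\in\Fc_{h+1}$,
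\[
\Big\lVert\LS_h[f]-\int f\,d\mu_h\Big\rVert_{\Lambda_h}\le\beta .
\]
\end{lemma}

\begin{lemma}\label{lem:regret}
Algorithm~\ref{alg} makes at most $1+dH\log(1+K/d)$ planning calls. Outside an event of probability $\delta$, it has $R_K\lesssim H\bar\beta\sqrt{dK\iota}$ provided that every call produces a policy with
\begin{equation}\label{eq:acc}
\big|x_h(s,a,u)-\Pb_h[V_{h+1}(\cdot,u)](s,a)\big|\le\bar\beta\,b_h(s,a)\qquad\text{for all }h,s,a\text{ and }u\in\Uc.
\end{equation}
\end{lemma}

\subsection{Details of Replay-LSVI and Theoretical Analysis}\label{sec:replay}

For layer $h$, the planner draws indices $\tau_1,\dots,\tau_N$ independently, with probabilities $p_\tau\propto\norm{\phi_\tau}_{\Lambda_h^{-1}}$. It stores the weights $c_i=\Lambda_h^{-1}\phi_{\tau_i}/(Np_{\tau_i})\in\R^d$. It also stores the features and reward vectors of all actions at each $s_{\tau_i}$, which suffice to evaluate $V_{h+1}$ there. In episode $1$ there are no data, and all sums over data or samples are zero. The policy uses $\eta_h=0$ and
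\begin{equation}\label{eq:replay}
\theta_h(u)=\vartheta_h(u)=\sum_{i=1}^Nc_iV_{h+1}(s_{\tau_i},u).
\end{equation}
In both algorithms, stored numbers are rounded to $O(\iota)$ bits (Appendix~\ref{app:precision}).

\begin{lemma}\label{lem:sample}
Let the numbers $e_\tau$ be fixed before the draw, with $|e_\tau|\le\sigma_\infty$ and $\sum_\tau p_\tau e_\tau^2\le\sigma_2^2$. With probability at least $1-\delta/(HK|\Uc|)$,
\[
\Big\lVert\sum_ic_ie_{\tau_i}-\Lambda_h^{-1}\sum_\tau\phi_\tau e_\tau\Big\rVert_{\Lambda_h}\lesssim m\iota\sqrt{dK}\Big(\frac{\sigma_2}{\sqrt N}+\frac{\sigma_\infty}N\Big).
\]
\end{lemma}

\begin{theorem}\label{thm:warm}
Let $\gamma=cm\iota H\sqrt{dK/N}$. Under Assumptions~\ref{as:lin} and~\ref{as:bd}, Replay-LSVI runs in polynomial time and stores a policy of $\Ot(NHAd(d+m))$ bits. With probability at least $1-3\delta$,
\[
R_K\le\Ot\Big(\sqrt{(d^3+md)H^4K}+mdH^2KN^{-1/2}\Big).
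\]
\end{theorem}

This bound needs $N\approx K$ to give $\sqrt K$ regret. To do better, we reduce the variance $\sigma_2^2$.

\section{UCB Convex Value Distillation (UCBcvd)}\label{sec:main}

\subsection{Enabling Computation Sharing without Completeness}

The main theorem of~\cite{AYC} uses features $\psi(s,a,w)=\phi(s,a)\otimes\rho(w)$, where $\rho$ maps contexts to $\R^m$. The hypothesis below is their Assumption~3, restricted to functions with zero bonus.

\begin{proposition}\label{prop:complete}
Let Assumption~\ref{as:lin} hold and let $\psi=\phi\otimes\rho$. Suppose that for every $\nu\in\R^{dm}$ there is a $\xi\in\R^{dm}$ such that $f(s,w)=\min\{\max_a\ip\nu{\psi(s,a,w)}^+,H\}$ satisfies $\Pb_h[f(\cdot,w)](s,a)=\ip\xi{\psi(s,a,w)}$ for all $s,a,w$. Then $\rho$ takes at most $m$ distinct nonzero values.
\end{proposition}

We therefore replace linearity by convexity, in the following finite form. Call a family $(g_u)_{u\in\Uc}$ of vectors in $\R^m$ \emph{consistent} if
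\[
\ip{g_u-g_j}u\ge0\qquad\text{for all }u,j\in\Uc .
\]
This says that $g_u$ is a tangent at $u$ to the convex function $\max_j\ip{g_j}\cdot$. For example, the expected reward vectors of the optimal policies are consistent, since no task prefers the policy of another task. Constant families and the family $g_u=u$ are also consistent, and so are nonnegative combinations of consistent families.

Least squares has signed weights, so it destroys consistency. The true backup is an average, so it preserves consistency. Hence the confidence sets contain a consistent solution, and the planner can search for one.

\subsection{Details of UCBcvd}\label{sec:details}

Set
\[
\eps=16N^{-1/(m-1)},\qquad\eta=11dH\eps^2,\qquad\eta_h=2(H+1-h)\eta .
\]
Fix $\phi^{(1)},\dots,\phi^{(d)}\in\Phi$ such that every element of $\Phi$ is a linear combination of them with coefficients in $[-1,1]$. Every compact subset of $\R^d$ has such a barycentric spanner~\cite{AK}. Starting from $v_{H+1}=0$ and $\bar V_{H+1}=0$, the planner builds layer $h$ in two steps.

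\paragraph{Step 1: Convex Planning.}
Find matrices $M_u\in\R^{d\times m}$, $u\in\Uc$, such that for all $u,j\in\Uc$ and $\phi\in\Phi$,
\begin{equation}\label{eq:program}
\begin{gathered}
\norm{M_uu-\LS_h[\bar V_{h+1}(\cdot,u)]}_{\Lambda_h}\le\beta,\qquad\ip\phi{(M_u-M_j)u}\ge0,\\
\norm{M_u^\top\phi}\le B_{h+1},\qquad\norm{M_u}_{\rm op}\le3H\sqrt d .
\end{gathered}
\end{equation}
This is a convex feasibility program. If it is infeasible, the call returns the policy with all $\theta_h=\vartheta_h=0$. Otherwise put
\[
q_h(s,a,u)=(1-t_h(s,a))\big(r_h(s,a)+M_u^\top\phi(s,a)\big)+2Ht_h(s,a)\,u .
\]
Let $v_h(s,u)$ be $q_h(s,a,u)$ at the first action maximizing $\ip{q_h(s,a,u)}u$, and let $\bar V_h(s,u)=\ip{v_h(s,u)}u$. These functions are used only by the planner.

\paragraph{Step 2: Distillation.}
Form the family
\begin{equation}\label{eq:g}
g_u=3Hu+\frac1d\sum_{i=1}^dM_u^\top\phi^{(i)}+\sum_\tau p_\tau v_{h+1}(s_\tau,u).
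\end{equation}
Choose a set $J\subseteq\Uc$ of at most $N$ anchors for this family, using Lemma~\ref{lem:anchor} below with $L=9H$. Draw and store a replay sample as in Section~\ref{sec:replay}. For each $j\in J$, store $g_j$, $M_j$ and the correction matrix
\[
C_j=\Lambda_h^{-1}\sum_\tau\phi_\tau v_{h+1}(s_\tau,j)^\top-\sum_{i=1}^Nc_i\,v_{h+1}(s_{\tau_i},j)^\top .
\]

\paragraph{Execution.}
Given $u$, layer $h$ of the policy selects $j=j_h(u)\in\arg\max_{j\in J}\ip{g_j}u$ and computes
\begin{equation}\label{eq:theta}
\vartheta_h(u)=M_ju,\qquad\theta_h(u)=C_ju+\sum_{i=1}^Nc_iV_{h+1}(s_{\tau_i},u).
\end{equation}

\subsection{Theoretical Analysis of UCBcvd}

\begin{theorem}\label{thm:upper}
Let $\gamma=cm\iota\,d^{3/2}H^2\sqrt K\,N^{-\alpha}$. Under Assumptions~\ref{as:lin} and~\ref{as:bd}, UCBcvd makes at most $1+dH\log(1+K/d)$ planning calls. Its policy has $O(NHAd(d+m)\iota)$ bits and uses $O(NHAd(d+m))$ arithmetic operations per episode. With probability at least $1-3\delta$,
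\[
R_K\le\Ot\Big(\sqrt{(d^3+md)H^4K}+md^2H^3K\,N^{-\frac{m+2}{2(m-1)}}\Big).
\]
\end{theorem}

For $N=\lceil(m^2dH^2K)^{(m-1)/(m+2)}\rceil$, the first term dominates. UCBcvd then has the same $\sqrt K$ rate and the same order of planning calls as UCBlvd, for a continuum of tasks.

\begin{remark}\label{rem:cost}
Program \eqref{eq:program} has $(mK)^{O(m)}d$ variables and uses the known set $\Phi$. For fixed $m$ and an explicitly listed $\Phi$, it is a conic program of polynomial size. We do not claim efficient planning in general. Replay-LSVI is always efficient, and its rate is worse by the factor $N^{3/(2(m-1))}$, which is bounded when $m\ge\log N$.
\end{remark}

\subsection{Proof Sketch of Theorem~\ref{thm:upper}}

Full proofs are in Appendix~\ref{app:main}. The first lemma takes the place of completeness.

\begin{lemma}\label{lem:feasible}
If the programs at steps $h,\dots,H$ are feasible, then $(v_h(s,u))_u$ is consistent for each $s$, $\norm{v_h(s,u)}\le B_h$, and $\bar V_h(\cdot,u)\in\Fc_h$. On $\Ec$, all programs are feasible.
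\end{lemma}

In particular, the three terms in \eqref{eq:g} are consistent families of norm at most $3H$. The next lemma is the classical approximation of convex bodies by polytopes~\cite{Dudley,BI}, with an absolute constant.

\begin{lemma}\label{lem:anchor}
If $(g_u)_{u\in\Uc}$ is consistent and $\norm{g_u}\le L$, there is $J\subseteq\Uc$ with $|J|\le N$ such that $\min_{j\in J}\ip{g_u-g_j}u\le L\eps^2$ for every $u\in\Uc$.
\end{lemma}

For $j=j_h(u)$, define the residuals
\begin{equation}\label{eq:e}
e_\tau=V_{h+1}(s_\tau,u)-\ip{v_{h+1}(s_\tau,j)}u .
\end{equation}
The correction $C_j$ ensures that only these residuals are subject to sampling error. If $V_{h+1}$ were $\bar V_{h+1}$, they would be nonnegative, with maximum $O(H\eps)$ and mean $O(H\eps^2)$. Their second moment would then be $O(H^2\eps^3)$. The function $V_{h+1}$ need not be convex, but the projection in \eqref{eq:x} keeps it close enough to $\bar V_{h+1}$.

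\begin{lemma}\label{lem:variance}
Suppose the programs at steps $h,\dots,H$ are feasible. For every $u\in\Uc$:
\begin{enumerate}
\item[(a)] $|\ip\phi{\vartheta_h(u)-M_uu}|\le\eta$ for all $\phi\in\Phi$;
\item[(b)] $|V_h(s,u)-\bar V_h(s,u)|\le\eta_h+\eta$ for all $s$;
\item[(c)] $\max_\tau|e_\tau|\lesssim dH^2\eps$ and $(\sum_\tau p_\tau e_\tau^2)^{1/2}\lesssim dH^2\eps^{3/2}$.
\end{enumerate}
\end{lemma}

Part (c) and Lemma~\ref{lem:sample} give the rate $\eps^{3/2}N^{-1/2}\asymp N^{-\alpha}$. Finally, the tolerances $\eta_h$ grow just fast enough that the projection interval always meets the confidence interval. The projection therefore introduces no bias, and the coarse error $\eta$ does not appear in \eqref{eq:acc}.

\section{Lower Bounds and the Minimax Regret}\label{sec:lower}

\subsection{The Size of the Policy}

\begin{theorem}\label{thm:lower}
For all $d,m,H,A\ge2$ there are known $(\Sc,\Ac,\phi,r)$ with the following property. For every $S,K\ge1$ and every $(S,K/20)$-agent, there are dynamics satisfying Assumptions~\ref{as:lin} and~\ref{as:bd} under which
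\[
\E R_K\gtrsim m^{-7/2}\big(\sqrt K+KS^{-\alpha}\big).
\]
The initial state is fixed, the tasks are i.i.d., and their rewards lie in $[0,1]$. The bound also holds if the agent may rewrite its string for free between episodes. For $d\ge m+2$, the map $r$ can be taken linear in $\phi$.
\end{theorem}

The proof makes the advantage of the first action a random polynomial in the task, with many more than $S$ coefficients. No $S$-bit policy can then predict its sign well.

Let $R^*(K,S,P)$ denote the minimax expected regret. It is the supremum over $(\Sc,\Ac,\phi,r)$ with parameters $d,m,H,A$ of the infimum over $(S,P)$-agents of the worst case over dynamics and adversaries. Theorems~\ref{thm:upper} and~\ref{thm:lower} give our main result.

\begin{theorem}\label{thm:minimax}
Let $d,m,H,A\ge2$, $S\ge1$ and $1+dH\log(1+K/d)\le P\le K/20$. Then
\[
m^{-7/2}\ \lesssim\ \frac{R^*(K,S,P)}{\sqrt K+K\,S^{-\frac{m+2}{2(m-1)}}}\ \le\ \poly(d,m,H,A,\log K).
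\]
\end{theorem}

\subsection{The Time to Respond}

For a policy implemented as a Boolean circuit, a lower bound on description length is also one on the number of gates evaluated, up to a logarithm. An agent with random-access memory could instead keep a large table and read little of it. The next theorem covers such agents.

The randomized strong exponential time hypothesis (SETH) states that for every $\zeta>0$ there is a clause width for which satisfiability on $v$ variables has no bounded-error algorithm with running time $O(2^{(1-\zeta)v})$~\cite{IP}.

\begin{theorem}\label{thm:seth}
Assume randomized SETH, and fix $a,b,c>0$ with $a+b<1$. Consider $d=H=A=2$, with i.i.d.\ tasks and inputs given by rationals of $O(m+\log K)$ bits. No randomized random-access machine agent has all of the following properties for every $m$, $K$ and instance:
\begin{enumerate}
\item its total running time is $\poly(K,m)$;
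\item its expected regret is at most $K^a\poly(m)$;
\item it plays its first action within time $K^b\poly(m)$ of seeing the task, in all but $K^{1-c}\poly(m)$ episodes in expectation.
\end{enumerate}
\end{theorem}

In particular, a polynomial-time agent with $\sqrt K$ regret must deliberate for time $K^{1/2-o(1)}$ in $K^{1-o(1)}$ episodes, whatever it precomputes between them.

\section{Related Work}

\paragraph{Lifelong RL and Linear MDPs.}
The closest work is~\cite{AYC}, which supplies the model and the idea of distilling within confidence sets. Our confidence and regret arguments follow~\cite{Jin}, and the replanning schedule comes from~\cite{APS,Gao}. Damping the backup at uncertain features, as in \eqref{eq:Q}, is related to the feature contraction of~\cite{CR}. For one task and a fixed initial distribution, \cite{ZW} obtain $\Ot(\sqrt K)$ regret with memory polylogarithmic in $K$. Theorem~\ref{thm:lower} shows that this is impossible with two weighted objectives.

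\paragraph{Multi-Objective and Multi-Task RL.}
Convexity of optimal values in the weights is standard~\cite{Roijers}. The matrices $M_j$ play the role of successor features, and our anchor selection resembles generalized policy improvement~\cite{Barreto}. In tabular MDPs, \cite{WBY} study regret under adversarial weights, and \cite{CZ} obtain nearly minimax sample complexity for finitely many rewards. Those two results concern samples and place no limit on policy size.

\paragraph{Zonoids and Sketching.}
The exponent $\alpha$ is known from the approximation of zonoids by zonotopes, that is, of functions $\int|\ip xw|\,d\nu(x)$ by short sums~\cite{BLM,Matousek,Siegel}. For data structures that estimate such functions, \cite{LWW} prove space lower bounds in dimension $\Omega(\log(1/\text{accuracy}))$, and \cite{LLW} obtain the same exponent in constant dimension. Like~\cite{BLM,LLW}, our lower bound uses spherical harmonics. It has to hold for one-bit decisions on typical tasks, with a constant fraction of tasks exempt, and uniformly in $m$. The zonoid upper bounds use the fact that each summand has its kink on one hyperplane, which fails for multi-step value functions. Lemma~\ref{lem:variance} uses convexity alone. Reducing sampling variance with a coarse approximation is a familiar idea, both in approximation theory~\cite{Makovoz} and in value iteration~\cite{Sidford}.

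\paragraph{Fine-Grained Complexity.}
Under SETH, \cite{PP} show that values are hard to maintain when a tabular MDP changes. Theorem~\ref{thm:seth} concerns fixed dynamics and i.i.d.\ tasks. Its proof uses the reduction of~\cite{Williams} and the random self-reduction of~\cite{BRSV}.

\section{Discussion}

With $m$ weighted objectives and few planning calls, $\sqrt K$ regret requires a policy of size $K^{(m-1)/(m+2)}$, and this size suffices without any completeness assumption. Raising the planning budget from logarithmic to $K/20$ does not change the exponent.

Three questions remain. First, our bounds do not match in their polynomial factors in $d,m,H,A$, and we have assumed known reward functions. Second, it would be useful to reach the optimal exponent with a planner that uses only the observed features (Remark~\ref{rem:cost}). Third, for large $m$ and unlimited memory, the optimal response time at $\sqrt K$ regret lies between $K^{1/2-o(1)}$, under SETH, and $\Ot(K)$. We have not closed this gap.

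\begin{thebibliography}{99}\small
\bibitem{APS} Y.~Abbasi-Yadkori, D.~P\'al, C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
\bibitem{AYC} S.~Amani, L.~F.~Yang, C.-A.~Cheng. Provably efficient lifelong reinforcement learning with linear function approximation. arXiv:2206.00270, 2022. A revised version appeared at ICLR 2023; our numbering follows the arXiv version.
\bibitem{Auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, R.~Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
\bibitem{AK} B.~Awerbuch, R.~Kleinberg. Online linear optimization and adaptive routing. J. Comput. Syst. Sci., 2008.
\bibitem{BRSV} M.~Ball, A.~Rosen, M.~Sabin, P.~N.~Vasudevan. Average-case fine-grained hardness. STOC, 2017.
\bibitem{Barreto} A.~Barreto et al. Successor features for transfer in reinforcement learning. NeurIPS, 2017.
\bibitem{BLM} J.~Bourgain, J.~Lindenstrauss, V.~Milman. Approximation of zonoids by zonotopes. Acta Math., 1989.
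\bibitem{BI} E.~M.~Bronshtein, L.~D.~Ivanov. The approximation of convex sets by polyhedra. Siberian Math. J., 1975.
\bibitem{CR} A.~Cassel, A.~Rosenberg. Warm-up free policy optimization: improved regret in linear Markov decision processes. NeurIPS, 2024.
\bibitem{CZ} Z.~Chen, Z.~Zhang. Optimal multi-reward reinforcement learning. arXiv:2609.36486, 2026.
\bibitem{Dudley} R.~M.~Dudley. Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory, 1974.
\bibitem{Gao} M.~Gao, T.~Xie, S.~S.~Du, L.~F.~Yang. A provably efficient algorithm for linear Markov decision process with low switching cost. arXiv:2101.00494, 2021.
\bibitem{Groemer} H.~Groemer. \emph{Geometric Applications of Fourier Series and Spherical Harmonics}. Cambridge University Press, 1996.
\bibitem{IP} R.~Impagliazzo, R.~Paturi. On the complexity of $k$-SAT. J. Comput. Syst. Sci., 2001.
\bibitem{Jin} C.~Jin, Z.~Yang, Z.~Wang, M.~I.~Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
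\bibitem{LLW} Y.~Li, H.~Lin, D.~P.~Woodruff. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. SODA, 2023.
\bibitem{LWW} Y.~Li, R.~Wang, D.~P.~Woodruff. Tight bounds for the subspace sketch problem with applications. SIAM J. Comput., 2021.
\bibitem{Makovoz} Y.~Makovoz. Random approximants and neural networks. J. Approx. Theory, 1996.
\bibitem{Matousek} J.~Matou\v sek. Improved upper bounds for approximation by zonotopes. Acta Math., 1996.
\bibitem{PP} C.~Papadimitriou, B.~Peng. The complexity of non-stationary reinforcement learning. ALT, 2024.
\bibitem{Pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
\bibitem{Roijers} D.~Roijers, P.~Vamplew, S.~Whiteson, R.~Dazeley. A survey of multi-objective sequential decision-making. JAIR, 2013.
\bibitem{Sidford} A.~Sidford, M.~Wang, X.~Wu, Y.~Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. SODA, 2018.
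\bibitem{Siegel} J.~W.~Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285, 2023.
\bibitem{Williams} R.~Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. Theoret. Comput. Sci., 2005.
\bibitem{WBY} J.~Wu, V.~Braverman, L.~F.~Yang. Accommodating picky customers: regret bound and exploration complexity for multi-objective reinforcement learning. NeurIPS, 2021.
\bibitem{ZW} A.~Zanette, M.~J.~Wainwright. Stabilizing $Q$-learning with linear architectures for provably efficient learning. ICML, 2022.
\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:warm}}

\subsection{Finite Precision}\label{app:precision}

Layers are built and rounded in the order $h=H,\dots,1$. From now on, $\theta_h(u)$, $\vartheta_h(u)$ and $j_h(u)$ denote what the rounded policy computes, and $V_h$ is defined from them by \eqref{eq:x} and \eqref{eq:Q}. The analysis therefore never compares the policy with an unrounded run. Besides \eqref{eq:Gamma}, it needs only the following properties of each layer.
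\begin{enumerate}
\item[(R1)] $\theta_h(u)$ is within $\gamma/2$, in $\norm\cdot_{\Lambda_h}$, of its formula in \eqref{eq:replay} or \eqref{eq:theta}. Here the formula is evaluated with the actual $V_{h+1}$ and $j_h(u)$, but with the unrounded contents of layer $h$.
\item[(R2)] In UCBcvd, each score $\ip{g_j}u$ is computed to within $H\eps^2/2$, and $\norm{\vartheta_h(u)-M_{j_h(u)}u}\le\min\{1,H\eps^2\}$.
\end{enumerate}
All stored numbers are at most $e^{O(\iota)}$ in absolute value. So are the entries of $\theta_h(u)$ and $\vartheta_h(u)$, because values are clipped. The expressions in (R1) and (R2) are therefore $e^{O(\iota)}$-Lipschitz in the numbers stored in layer $h$, including the stored features. All tolerances are at least $e^{-O(\iota)}$; for \eqref{eq:Gamma}, this uses $\Lambda_h\preceq KI$. Hence $O(\iota)$ bits per number suffice.

\subsection{Proof of Lemma~\ref{lem:conf}}

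The function $Q_h$ is $1$-Lipschitz in each of $\theta$ and $\vartheta$, and $5H$-Lipschitz in $\Gamma$. Covering the three parameter balls for each $u$ gives a $1/K$-cover of $\Fc_h$ in the supremum norm, whose size has logarithm $O((d^2+m)\iota)$. By Assumption~\ref{as:lin},
\[
\LS_h[f]-\int f\,d\mu_h=\Lambda_h^{-1}\sum_\tau\phi_\tau\big(f(s_\tau)-\Pb_h[f](s_h^\tau,a_h^\tau)\big)-\Lambda_h^{-1}\int f\,d\mu_h .
\]
The last term has $\Lambda_h$-norm at most $3H\sqrt d$. By Lemma~\ref{lem:selfnorm} and a union bound over $h$, the first has $\Lambda_h$-norm $O(H\sqrt{(d^2+m)\iota})$ for all $k,h,f$, with probability at least $1-\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:regret}}

Between consecutive calls, $\sum_h\log\det\Lambda_h^k$ increases by more than $1$. This sum starts at $0$ and is at most $dH\log(1+K/d)$, which bounds the number of calls.

Assume \eqref{eq:acc}, fix $u$, and write $y_h=\ip{r_h}u+\Pb_h[V_{h+1}(\cdot,u)]$. Then
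\[
Q_h=(1-t_h)y_h+2Ht_h+(1-t_h)\big(x_h-\Pb_h[V_{h+1}(\cdot,u)]\big).
\]
The last term has absolute value at most $Ht_h$. This is clear if $t_h=1$, and otherwise follows from \eqref{eq:Gamma} and \eqref{eq:acc}. If $V_{h+1}\ge V_{h+1}^*$, then $y_h\ge Q_h^*$, so
\[
Q_h\ge(1-t_h)Q_h^*+Ht_h\ge Q_h^* .
\]
By induction, $V_h\ge V_h^*$ for all $h$. In particular $y_h\ge-H$, and therefore
\begin{equation}\label{eq:surplus}
Q_h-y_h\le t_h(2H-y_h)+Ht_h\le4Ht_h\le8\bar\beta b_h .
\end{equation}

For a fixed map from states to actions, the value is linear and $H$-Lipschitz in the task. Regard $\pi^k$ as such a map. The regret of episode $k$ is then at most $V_1^*(s_1^k,u^k)-V_1^{\pi^k}(s_1^k,u^k)+2H/K$. Replace $V_1^*$ by $V_1$ and unroll \eqref{eq:surplus} along the trajectory. This gives
\[
R_K\le2H+8\bar\beta\sum_{k,h}b_h(s_h^k,a_h^k)+\sum_{k,h}\zeta_h^k,
\]
where $b_h$ and $V_h$ refer to the latest call, and
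\[
\zeta_h^k=\Pb_h[(V_{h+1}-V_{h+1}^{\pi^k})(\cdot,u^k)](s_h^k,a_h^k)-(V_{h+1}-V_{h+1}^{\pi^k})(s_{h+1}^k,u^k).
\]
The $\zeta_h^k$ are martingale differences bounded by $8H$, whether or not \eqref{eq:acc} holds. By Azuma's inequality, their sum is at most $8H\sqrt{2KH\iota}$ with probability at least $1-\delta$. The replanning rule, Lemma~\ref{lem:potential} and Cauchy--Schwarz give $\sum_kb_h(s_h^k,a_h^k)\le\sqrt{2edK\log(1+K/d)}$. Since $\bar\beta\ge H$, the claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:sample}}

Let $Z=\sum_\tau\norm{\phi_\tau}_{\Lambda_h^{-1}}$. Since $\sum_\tau\norm{\phi_\tau}^2_{\Lambda_h^{-1}}\le d$, we have $Z\le\sqrt{dK}$. The vectors $X_i=\Lambda_h^{-1/2}\phi_{\tau_i}e_{\tau_i}/p_{\tau_i}$ are i.i.d., with mean $\Lambda_h^{-1/2}\sum_\tau\phi_\tau e_\tau$ and norm $Z|e_{\tau_i}|$. Apply Lemma~\ref{lem:bernstein} and use $\log(2HK|\Uc|/\delta)\lesssim m\iota$. \qed

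\subsection{Proof of Theorem~\ref{thm:warm}}

The numbers $e_\tau=V_{h+1}(s_\tau,u)$ are bounded by $3H$ and are determined before the sample for layer $h$ is drawn. Apply Lemma~\ref{lem:sample} and (R1), with a union bound over calls, steps and $u\in\Uc$. With probability at least $1-\delta$,
\begin{equation}\label{eq:compress}
\norm{\theta_h(u)-\LS_h[V_{h+1}(\cdot,u)]}_{\Lambda_h}\le\gamma\qquad\text{for all calls, }h\text{ and }u .
\end{equation}
Ridge regression satisfies $\norm{\LS_h[f]}_{\Lambda_h}^2\le\sum_\tau f(s_\tau)^2$. So \eqref{eq:compress} implies
\begin{equation}\label{eq:norm}
\norm{\theta_h(u)}\le3H\sqrt K+\gamma\le4H\sqrt K .
\end{equation}
Also $\norm{\Gamma_h}_F\le2\sqrt{dK}$, so $V_h(\cdot,u)\in\Fc_h$ for all $h$. On $\Ec$, Cauchy--Schwarz now gives
\begin{equation}\label{eq:fine}
\big|\ip{\phi(s,a)}{\theta_h(u)}-\Pb_h[V_{h+1}(\cdot,u)](s,a)\big|\le(\beta+\gamma)b_h(s,a).
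\end{equation}
The backup lies in $[-B_{h+1},B_{h+1}]$, so clipping to this interval cannot increase the error. Thus \eqref{eq:acc} holds, and Lemma~\ref{lem:regret} gives the regret bound. Each layer stores $O(d^2+NA(d+m))$ numbers. The algorithm uses only sampling and matrix arithmetic, and never enumerates $\Uc$. \qed

\section{Proofs of Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:complete}}

Let $\rho_1,\dots,\rho_n$ be distinct nonzero values of $\rho$. Choose $v\in\R^m$ so that the numbers $y_i=\ip v{\rho_i}$ are distinct and nonzero. Write $\chi(y)=\min\{y^+,H\}$.

Assumption~\ref{as:lin} gives $\ip{\phi(s,a)}{\mu_h(\Sc)}=1$ for all $(s,a)$. So for $t\in\R$, the choice $\nu=\mu_h(\Sc)\otimes tv$ gives $f(s,w)=\chi(t\ip v{\rho(w)})$. This does not depend on $s$, so it equals its own backup. Evaluating the hypothesis at any fixed $(s,a)$ shows that it is a linear function of $\rho(w)$. Hence all vectors $(\chi(ty_i))_{i\le n}$, $t\in\R$, lie in the space $\{(\ip z{\rho_i})_{i\le n}:z\in\R^m\}$, whose dimension is at most $m$.

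The functions $t\mapsto\chi(ty_i)$ are linearly independent, since only the $i$th has a kink at $H/y_i$. So these vectors span $\R^n$, and $n\le m$. \qed

\subsection{Proof of Lemma~\ref{lem:feasible}}

Suppose \eqref{eq:program} holds at step $h$. For fixed $(s,a)$, the family $q_h(s,a,\cdot)$ is a nonnegative combination of the consistent families $r_h$, $M_u^\top\phi$ and $u$. It is therefore consistent. Its norm is at most $\max\{1+B_{h+1},2H\}=B_h$. If $a$ is the action defining $v_h(s,j)$, then
\[
\ip{v_h(s,u)}u\ge\ip{q_h(s,a,u)}u\ge\ip{q_h(s,a,j)}u=\ip{v_h(s,j)}u .
\]
So $v_h(s,\cdot)$ is consistent. Taking $\theta=\vartheta=M_uu$ in \eqref{eq:x} makes both clips inactive, which shows that $\bar V_h(\cdot,u)\in\Fc_h$. These conclusions are trivial at step $H+1$.

Now assume $\Ec$ and the conclusions at step $h+1$. Consider
\[
M_u^\circ=\int d\mu_h(s')\,v_{h+1}(s',u)^\top .
\]
Then $M_u^\circ u=\int\bar V_{h+1}(\cdot,u)\,d\mu_h$, so the first constraint holds by $\Ec$. Next, $(M_u^\circ)^\top\phi(s,a)=\Pb_h[v_{h+1}(\cdot,u)](s,a)$ is an average of consistent families of norm at most $B_{h+1}$. This gives the second and third constraints, which extend to $\Phi$ by continuity. Finally, Assumption~\ref{as:bd} gives $\norm{M_u^\circ z}\le3H\sqrt d$ for every unit vector $z$. The program at step $h$ is thus feasible, and backward induction finishes the proof. \qed

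\subsection{Proof of Lemma~\ref{lem:anchor}}

For each $u$, choose $\ell_u\ge L$ so that $y_u=g_u+\ell_uu$ has norm $2L$. Let $J\subseteq\Uc$ be a maximal set whose points $y_j$ are pairwise more than $2L\eps$ apart.

If $\eps>2$, then $|J|=1$. Otherwise the balls of radius $\eps/2$ around the points $y_j/(2L)$ are disjoint and lie in the shell with radii $1\pm\eps/2$. Comparing volumes and using $2m\le4^{m-1}$,
\[
|J|\le\frac{(1+\eps/2)^m-(1-\eps/2)^m}{(\eps/2)^m}\le2m(4/\eps)^{m-1}\le(16/\eps)^{m-1}=N .
\]
Given $u$, maximality provides $j\in J$ with $\norm{y_u-y_j}\le2L\eps$. Let $\Delta=g_u-g_j$. Consistency gives $\ip\Delta u\ge0$ and $\ip\Delta j\le0$, so
\[
2L\eps\norm\Delta\ge\ip{y_u-y_j}\Delta=\norm\Delta^2+\ell_u\ip\Delta u-\ell_j\ip\Delta j\ge\norm\Delta^2+L\ip\Delta u .
\]
Since $2L\eps\norm\Delta-\norm\Delta^2\le L^2\eps^2$, we obtain $\ip\Delta u\le L\eps^2$. \qed

\subsection{Proof of Lemma~\ref{lem:variance}}

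Let $j=j_h(u)$ and $D_\tau=\ip{v_{h+1}(s_\tau,u)-v_{h+1}(s_\tau,j)}u$. Lemma~\ref{lem:anchor} with $L=9H$ and (R2) give $\ip{g_u-g_j}u\le10H\eps^2$. Expanding \eqref{eq:g}, this reads
\begin{equation}\label{eq:gaps}
\frac{3H}2\norm{u-j}^2+\frac1d\sum_{i=1}^d\ip{\phi^{(i)}}{(M_u-M_j)u}+\sum_\tau p_\tau D_\tau\le10H\eps^2 .
\end{equation}
Every summand on the left is nonnegative by consistency.

(a) The spanner property and \eqref{eq:gaps} give $|\ip\phi{(M_u-M_j)u}|\le10dH\eps^2$ for all $\phi\in\Phi$. By (R2), rounding adds at most $H\eps^2$.

(b) Let $\bar x=\ip{\phi(s,a)}{M_uu}$. By (a), the expression inside the outer clip in \eqref{eq:x} is within $\eta+\eta_h$ of $\bar x$. Since $|\bar x|\le B_{h+1}$, so is $x_h$. Now $Q_h-\ip{q_h}u=(1-t_h)(x_h-\bar x)$, and we maximize over actions.

(c) By \eqref{eq:gaps}, $\norm{u-j}\le3\eps$. Consistency at $j$ gives
\[
0\le D_\tau\le\ip{v_{h+1}(s_\tau,u)-v_{h+1}(s_\tau,j)}{u-j}\le6H\cdot3\eps .
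\]
Using \eqref{eq:gaps} again,
\[
\sum_\tau p_\tau D_\tau^2\le18H\eps\sum_\tau p_\tau D_\tau\le180H^2\eps^3 .
\]
Finally, $e_\tau-D_\tau=(V_{h+1}-\bar V_{h+1})(s_\tau,u)$. This vanishes if $h=H$. Otherwise, by (b) at step $h+1$, its absolute value is at most $2H\eta=22dH^2\eps^2$. Both claims follow from the triangle inequality and $\eps\le16$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Compression Error.}
Consider a layer $h$ such that the programs at steps $h,\dots,H$ are feasible. The anchors, the selection rule $j_h$ and the residuals \eqref{eq:e} are all determined before the sample for this layer is drawn. By the definition of $C_j$,
\[
C_ju+\sum_ic_iV_{h+1}(s_{\tau_i},u)-\LS_h[V_{h+1}(\cdot,u)]=\sum_ic_ie_{\tau_i}-\Lambda_h^{-1}\sum_\tau\phi_\tau e_\tau .
\]
Apply Lemmas~\ref{lem:sample} and~\ref{lem:variance}(c), with a union bound over all such layers and all $u$. With probability at least $1-\delta$, the $\Lambda_h$-norm of the right side is always
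\[
\lesssim m\iota\sqrt{dK}\cdot dH^2\Big(\frac{\eps^{3/2}}{\sqrt N}+\frac\eps N\Big)\lesssim m\iota\,d^{3/2}H^2\sqrt K\,N^{-\alpha}.
\]
The last step uses $\alpha\le1+1/(m-1)$. Work on the intersection of this event with $\Ec$. All programs are then feasible by Lemma~\ref{lem:feasible}. For large $c$, property (R1) gives \eqref{eq:compress}, and hence \eqref{eq:norm}. Also $\norm{\vartheta_h(u)}\le3H\sqrt d+1$. Thus $V_h(\cdot,u)\in\Fc_h$ for all $h$, and \eqref{eq:fine} holds.

\paragraph{The Projection.}
Fix $(s,a,u)$. Write $\phi=\phi(s,a)$, $b=b_h(s,a)$, $y=\Pb_h[V_{h+1}(\cdot,u)](s,a)$ and $\bar y=\Pb_h[\bar V_{h+1}(\cdot,u)](s,a)$. Then
\[
|\ip\phi{\vartheta_h(u)}-\ip\phi{M_uu}|\le\eta,\qquad|\ip\phi{M_uu}-\bar y|\le2\beta b,\qquad|\bar y-y|\le\eta_{h+1}+\eta .
\]
The first bound is Lemma~\ref{lem:variance}(a). The second follows from \eqref{eq:program} and $\Ec$. The third follows from Lemma~\ref{lem:variance}(b) at step $h+1$, and is trivial for $h=H$.

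Since $\eta_h=\eta_{h+1}+2\eta$, the interval of radius $\eta_h$ around $\ip\phi{\vartheta_h(u)}$ contains a point $y'$ with $|y'-y|\le2\beta b$. The projection of $\ip\phi{\theta_h(u)}$ onto this interval lies between $\ip\phi{\theta_h(u)}$ and $y'$. By \eqref{eq:fine}, both of these are within $\bar\beta b$ of $y$, so the projection is too. The outer clip in \eqref{eq:x} cannot increase the error, because $|y|\le B_{h+1}$. This proves \eqref{eq:acc}. Lemma~\ref{lem:regret} now gives the bounds on regret and planning calls.

\paragraph{Size and Running Time.}
A layer stores $O(d^2+Ndm+NA(d+m))$ numbers. Selecting its anchor takes $O(Nm)$ operations, and the matrix products in \eqref{eq:theta} take $O(dm)$. Each of the $N$ evaluations of $V_{h+1}$, and the choice of an action, takes $O(A(d^2+m))$ operations. \qed

\section{Proofs of Section~\ref{sec:lower}}

\subsection{A Family of Instances}

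Let $\Sc$ be the unit ball of $\R^m$, let $\Ac=\{+1,-1\}$, and let $\mathbf e$ be the first basis vector of $\R^m$. For $\kappa\in(0,1]$, set
\[
\phi(x,+1)=(1,0),\qquad\phi(x,-1)=(0,1),\qquad r_h(x,a)=(\mathbf e+\kappa ax)/2 .
\]
Every episode starts at $x=0$. At step $1$, action $\pm1$ leads to a state drawn from a probability measure $\nu_\pm$. All later transitions lead to $0$. Assumptions~\ref{as:lin} and~\ref{as:bd} hold with $d=2$. Optimizing the second action gives
\begin{equation}\label{eq:adv}
Q_1^*(0,+1,w)-Q_1^*(0,-1,w)=\frac\kappa2\int|\ip xw|\,d(\nu_+-\nu_-)(x).
\end{equation}
For larger $A$ or $d$, duplicate an action or pad the features with zeros. To make $r$ linear in the features, replace $\phi$ by $(\phi,r)/\sqrt2\in\R^{m+2}$ and $\mu_h$ by $\sqrt2(\mu_h,0)$. Assumption~\ref{as:bd} still holds because $2\le\sqrt{m+2}$.

Let $\sigma$ be the uniform probability measure on the unit sphere of $\R^m$. Define $(\mathcal Cf)(w)=\int|\ip xw|f(x)\,d\sigma(x)$.

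\begin{lemma}\label{lem:harmonic}
For each $S\ge1$ there is a rotation-invariant space $\mathcal Y$ of even polynomials on the sphere, of dimension $D\ge100S$, such that $\mathcal C\mathcal Y=\mathcal Y$ and
\[
\norm{\mathcal Cf}_{L^2(\sigma)}\ge\lambda\norm f_{L^2(\sigma)}\quad\text{for all }f\in\mathcal Y,\qquad\text{where }\lambda\gtrsim m^{-3}S^{-\alpha}.
\]
\end{lemma}

\begin{proof}
The spherical harmonics of degrees $0,2,\dots,2n$ span a space of dimension $D_n=\binom{2n+m-1}{m-1}$. On harmonics of degree $2n$, the operator $\mathcal C$ acts as a scalar whose absolute value $\lambda_n$ satisfies~\cite[Section 3.4]{Groemer}
\[
\lambda_0=\int|x_1|\,d\sigma\ge\sqrt{\frac2{\pi m}},\qquad\frac{\lambda_{n+1}}{\lambda_n}=\frac{|2n-1|}{2n+m+1}<1 .
\]
Consequently, since $m\ge2$,
\[
\frac{\lambda_{n+1}^2D_{n+1}}{\lambda_n^2D_n}=\frac{(2n-1)^2(2n+m)}{(2n+m+1)(2n+2)(2n+1)}\ge\frac{(2n-1)^2}{(2n+1)(2n+3)} .
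\]
The product telescopes. For $n\ge1$ it gives
\[
\lambda_n^2D_n\ge\frac{\lambda_0^2}{(2n-1)^2(2n+1)}\ge\frac{\lambda_0^2}{(2n)^3}.
\]
From $D_n\ge(2n/(m-1))^{m-1}$ we get $2n\le mD_n^{1/(m-1)}$. Hence $\lambda_n\gtrsim m^{-2}D_n^{-\alpha}$.

Take the least $n$ with $D_n\ge100S$, and let $\mathcal Y$ be the corresponding span. Since $D_n/D_{n-1}\le m^2$, we have $D_n\le100m^2S$. Finally, $(100m^2)^\alpha\le10^4m^{1+3/(m-1)}\le8\cdot10^4m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The Instance.}
Let $\kappa=1/(80\sqrt m)$, and let $Y=(Y_1,\dots,Y_D)$ be an orthonormal basis of $\mathcal Y$. Rotation invariance gives $\norm{Y(\omega)}^2=D$ for every unit vector $\omega$. Draw $\xi$ uniformly from the unit sphere of $\R^D$, and put
\[
g=\ip\xi Y,\qquad f=\lambda\,\mathcal C^{-1}g\in\mathcal Y .
\]
Then $\norm g_{L^2}=1$ and $\norm f_{L^1}\le\norm f_{L^2}\le1$. Let $\nu_+$ and $\nu_-$ have the positive and negative parts of $f$ as densities with respect to $\sigma$, with their remaining mass at $0$. For a unit vector $w$, the advantage \eqref{eq:adv} equals $\kappa\lambda g(w)/2$.

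To generate task $k$, draw $\omega^k\sim\sigma$. Set $w^k=\operatorname{sign}(\omega_1^k)\,\omega^k$ if $|\omega_1^k|\ge\kappa$, and $w^k=\mathbf e$ otherwise. All rewards of these tasks lie in $[0,1]$. In the first case $g(w^k)=g(\omega^k)$, since $g$ is even. The second case has probability at most $1/80$ by Lemma~\ref{lem:sphere}.

\paragraph{The Regret of One Episode.}
Let $\pi_z(\omega)\in[-1,1]$ be the mean first action of the policy with string $z$, on the task generated by $\omega$. These $2^S$ functions do not depend on $\xi$. Let $z^k$ be the string held just before task $k$ is revealed. The pair $(\xi,z^k)$ is independent of $\omega^k$, even with free rewriting.

Let $I_k$ indicate that episode $k$ has a planning call or that $|\omega_1^k|<\kappa$. The regret of the episode is at least
\begin{equation}\label{eq:episode}
\frac{\kappa\lambda}2\Big(\frac{|g(\omega^k)|-\pi_{z^k}(\omega^k)g(\omega^k)}2-|g(\omega^k)|\,I_k\Big).
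\end{equation}
Indeed, if $I_k=0$, this is the expected loss from the first action. If $I_k=1$, it is nonpositive.

\paragraph{Averaging.}
We bound the three terms in \eqref{eq:episode}, with expectations that include $\xi$. First, Lemma~\ref{lem:sphere} gives
\[
\E|g(\omega^k)|=\sqrt D\,\E|\xi_1|\ge\sqrt{2/\pi}.
\]
Second, let $a_z=\int\pi_zY\,d\sigma$. Bessel's inequality gives $\norm{a_z}\le1$. By Lemma~\ref{lem:sphere} and the maximal inequality for sub-Gaussian variables,
\[
\E[\pi_{z^k}(\omega^k)g(\omega^k)]=\E\ip\xi{a_{z^k}}\le\E\max_z\ip\xi{a_z}\le\sqrt{\frac{2S\log2}D}<0.12 .
\]
Third, $\E g(\omega^k)^2=1$, so Cauchy--Schwarz gives
\[
\frac1K\sum_k\E\big[|g(\omega^k)|I_k\big]\le\Big(\frac1K\sum_k\E I_k\Big)^{1/2}\le\Big(\frac1{20}+\frac1{80}\Big)^{1/2}=\frac14 .
\]
Since $(\sqrt{2/\pi}-0.12)/2-1/4>1/12$, some fixed $\xi$ satisfies
\[
\E R_K\ge\kappa\lambda K/24\gtrsim m^{-7/2}KS^{-\alpha}.
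\]

For the $\sqrt K$ term, let $\nu_\pm$ be supported on $\{0,\mathbf e\}$ and always present the task $\mathbf e$. The first action then faces a two-armed Bernoulli bandit with payoffs scaled by $\kappa/2$. The minimax regret of that bandit is $\Omega(\sqrt K)$~\cite{Auer}, so some instance has $\E R_K\gtrsim\kappa\sqrt K$. Taking the worse of the two instances proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

The lower bound is Theorem~\ref{thm:lower}. For the upper bound, take $\delta=1/K$. There is an $S_1=\poly(d,m,H,A,\log K)$ such that the policy of UCBcvd has at most $NS_1$ bits for every $N\le K$.

If $S\ge S_1$, apply Theorem~\ref{thm:upper} with $N=\min\{K,\lfloor S/S_1\rfloor\}$. Since $1/2<\alpha\le2$, we have $KN^{-\alpha}\le\sqrt K+4S_1^2KS^{-\alpha}$. The failure event adds at most $6H$ to the expected regret. If $S<S_1$, any fixed policy has regret at most $2HK\le2HS_1^2KS^{-\alpha}$. \qed

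\subsection{Proof of Theorem~\ref{thm:seth}}

Suppose such an agent exists, with total time $K^C\poly(m)$ for some $C\ge2$. Fix $\varrho$ with $b<\varrho<1-a$. Take a CNF formula of bounded width with $v$ variables and $D=\poly(v)$ clauses. Let
\[
v_1=\lceil\varrho v/(2C)\rceil,\qquad n=2^{v_1},\qquad K=\lceil n^{1/\varrho}\rceil .
\]
Then $K=2^{\Theta(v)}$ and $K^C=O(2^{v/2})$.

\paragraph{Reduction to Random Evaluations.}
For the $i$th assignment to the first $v_1$ variables, let $x_i\in\{0,1\}^D$ mark the clauses that it does not satisfy. Define
\[
F(y)=\sum_{i=1}^n\ \prod_{l:\,x_{il}=1}y_l .
\]
If $y\in\{0,1\}^D$ marks the clauses satisfied by an assignment to the other variables, then $F(y)$ counts its satisfying completions. So $2^v/n$ evaluations of $F$ decide satisfiability. By the Chinese remainder theorem, it suffices to evaluate $F$ modulo each of the first $v+1$ primes $p>D+1$. All of these are at most $\poly(v)$.

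Fix $p$. Suppose a procedure evaluates $F$ at a uniform point of $\mathbb F_p^D$ with error probability at most $1/(4D+4)$. Since $\deg F\le D$, any $F(y)$ can be interpolated from $F(y+tz)$ for $t=1,\dots,D+1$, where $z$ is uniform. This succeeds with probability at least $3/4$. A majority over $O(v)$ repetitions reduces the error to $2^{-2v}$. We now build such a procedure.

\paragraph{Evaluation by First Actions.}
Let $\omega$ generate $\mathbb F_p^\times$. For $y\in\mathbb F_p^D$, let $L(y)_l\in\{0,\dots,p-2\}$ be the discrete logarithm of $y_l$ if $y_l\ne0$, and let $L(y)_l=Dp$ otherwise. Define $T(j)=\omega^j\bmod p$ for $0\le j<Dp$, and $T(j)=0$ for all other integers $j$. Then
\[
F(y)\equiv G(y):=\sum_iT(\ip{x_i}{L(y)})\pmod p,\qquad0\le G(y)\le np .
\]
Summation by parts gives $T(j')=\sum_{j=-1}^{Dp}T_j|j'-j|$ for all integers $j'$, where $T_j=(T(j+1)-2T(j)+T(j-1))/2$. For a threshold $\theta>0$, put $w'=(L(y),1,\theta/n)\in\R^{D+2}$. Then
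\begin{equation}\label{eq:G}
G(y)-\theta=\sum_{i,j}T_j\,|\ip{(x_i,-j,0)}{w'}|-n\,|\ip{(0,0,1)}{w'}| .
\end{equation}
Binary search finds $G(y)$ from the signs of \eqref{eq:G} at $q=\lceil\log_2(np+1)\rceil$ half-integer thresholds in $(0,2^q)$.

Choose a power of two $Z=\poly(v)$ such that all vectors in \eqref{eq:G} have norm at most $Z$ and the absolute values of the coefficients sum to at most $nZ$. For each term $t\,|\ip x{w'}|$ of \eqref{eq:G}, put mass $|t|/(nZ)$ at $x/Z$, in $\nu_+$ if $t>0$ and in $\nu_-$ if $t<0$. Put the remaining mass of each measure at $0$. These measures do not depend on $y$ or $\theta$.

With $m=D+2$, $\kappa=1$ and task $w=w'/Z$, the advantage \eqref{eq:adv} equals $(G(y)-\theta)/(2nZ^3)$. So the optimal first action is the required sign, and a wrong first action costs at least $1/(4nZ^3)$.

\paragraph{Using the Agent.}
Generate i.i.d.\ tasks by drawing $y$ uniformly and choosing a uniform step of the correct binary search for $G(y)$. Each task takes time $n\,\poly(v)$ to generate. By properties 2 and 3, the expected fraction of episodes whose first action is wrong or late is at most
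\[
(nK^{a-1}+K^{-c})\poly(v)=2^{-\Omega(v)} .
\]
Simulate the agent until just before a uniformly random episode, and save its configuration. This takes time $2^{v/2}\poly(v)$. By Markov's inequality, with probability $1-2^{-\Omega(v)}$ the saved configuration is wrong or late on a fresh task with probability $2^{-\Omega(v)}$.

To evaluate $F$ at a uniform $y$, run the binary search. At each step, run the agent from the saved configuration with fresh coins, stop it at its first action or at the time limit, and undo its writes. Apply a union bound over the $q$ steps of the correct search. The error probability is at most $q\,2^{-\Omega(v)}\le1/(4D+4)$ for large $v$, and the time is $K^b\poly(v)$.

We have decided satisfiability with bounded error in time $(2^{v/2}+2^vK^b/n)\poly(v)$. Since $b<\varrho$, this is $O(2^{(1-\zeta)v})$ for a $\zeta>0$ that does not depend on the clause width. This contradicts SETH. \qed

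\section{Auxiliary Lemmas}

\begin{lemma}[Lemma D.4 of~\cite{Jin}]\label{lem:selfnorm}
Let $(s_\tau)$ be adapted to a filtration $(\mathcal G_\tau)$, and let $\phi_\tau\in\R^d$ be $\mathcal G_{\tau-1}$-measurable with $\norm{\phi_\tau}\le1$. Let $\Lambda_k=I+\sum_{\tau\le k}\phi_\tau\phi_\tau^\top$. Let $\Fc$ be a class of functions bounded by $B$, with $\epsilon$-covering number $\mathcal N$ in the supremum norm. With probability at least $1-\delta$, for all $k$ and $f\in\Fc$,
\[
\Big\lVert\sum_{\tau\le k}\phi_\tau\big(f(s_\tau)-\E[f(s_\tau)|\mathcal G_{\tau-1}]\big)\Big\rVert^2_{\Lambda_k^{-1}}\le4B^2\Big(\frac d2\log(k+1)+\log\frac{\mathcal N}\delta\Big)+8k^2\epsilon^2 .
\]
\end{lemma}

\begin{lemma}[Lemmas 11 and 12 of~\cite{APS}]\label{lem:potential}
With $\phi_k$ and $\Lambda_k$ as above, $\sum_{k\le K}\norm{\phi_k}^2_{\Lambda_{k-1}^{-1}}\le2d\log(1+K/d)$. If $\Lambda'\succeq\Lambda\succ0$, then $\norm x^2_{\Lambda^{-1}}\le\norm x^2_{\Lambda'^{-1}}\det\Lambda'/\det\Lambda$ for every $x$.
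\end{lemma}

\begin{lemma}[Vector Bernstein inequality~\cite{Pinelis}]\label{lem:bernstein}
Let $X_1,\dots,X_N$ be i.i.d.\ random vectors with $\norm{X_i}\le B$ and $\E\norm{X_i}^2\le s^2$. With probability at least $1-\delta$,
\[
\Big\lVert\frac1N\sum_iX_i-\E X_1\Big\rVert\lesssim s\sqrt{\frac{\log(2/\delta)}N}+\frac{B\log(2/\delta)}N .
\]
\end{lemma}

\begin{lemma}\label{lem:sphere}
Let $\xi$ be uniform on the unit sphere of $\R^n$, where $n\ge2$. For all $t\ge0$,
\[
\E|\xi_1|\ge\sqrt{2/(\pi n)},\qquad\E e^{t\xi_1}\le e^{t^2/(2n)},\qquad\Pr(|\xi_1|<t)\le t\sqrt n .
\]
\end{lemma}

\begin{proof}
Write a standard Gaussian vector as $G=\norm G\,\xi$, where the two factors are independent. The first claim follows from $\E\norm G\le\sqrt n$. The second follows by comparing even moments, using $\E\norm G^{2k}\ge n^k$. For the third, the density of $\xi_1$ is at most $\sqrt{n/(2\pi)}$ when $n\ge3$. When $n=2$ and $t\le1$, the probability is $(2/\pi)\arcsin t\le t$.
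\end{proof}

\end{document}
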